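# Choosing the Early–Late Split from the Data: A Chi-Square Limit and the Role of Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal contrast of Langthaler, Ma and Beck compares two survival distributions before and after a quantile that must be fixed in advance. We ask what it costs to select this quantile from the data. For uncensored samples from a common continuous distribution, we maximize the standardized contrast in a prescribed direction over all quantiles, without trimming. The squared maximum converges to a chi-square law with two degrees of freedom, which is also the limit of the Wald statistic based on the Mann–Whitney effect and the single median split. Searching in both directions gives an omnibus test, whose null limit we enclose in narrow explicit bounds. Under censoring with finite asymptotic variance, the Gaussian null limit of the studentized Kaplan–Meier contrasts has a finite supremum if and only if an integral test holds. For proportional censoring, this means that less than half of the observations are censored. A log-rank version of the contrast restores the chi-square limit under arbitrary independent censoring, provided events can occur while both groups are at risk.

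## 1 Introduction

When a treatment effect changes during follow-up, a single summary of two survival curves can average the change away. It is then natural to compare an early with a late period. The boundary between the periods is seldom known when a trial is planned, and choosing it after inspecting the curves invalidates the usual critical values.

One line of work treats this as a problem of maximal selection. Maximally selected chi-square and rank statistics require a trimmed range of cutpoints and have nonstandard limits (Miller and Siegmund 1982; Lausen and Schumacher 1992). Survival tests that search for a crossing or partition time are calibrated by resampling (Qiu and Sheng 2008; Liu and Yin 2017). For smooth families of statistics, upcrossing counts give upper bounds on the level (Davies 1987). Supremum log-rank tests have explicit limits, but they maximize a cumulative difference that is not standardized at each cutpoint (Gill 1980; Fleming, Harrington and O'Sullivan 1987).

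A second line of work starts from effect measures. Beck, Langthaler and Bathke (2025) paired the Mann–Whitney effect with the overlap index of Parkinson et al. (2018). They showed that, without censoring, the two estimators are asymptotically independent under the null hypothesis. Langthaler, Ma and Beck (2026) extended the pair to censored data and interpreted the overlap index as an early–late contrast with a split at the median. They allow any other quantile, provided it is prespecified. An unstandardized form of the resulting process appears in tests based on integrated empirical processes (Henze and Nikitin 2002). To our knowledge, the maximum of the standardized contrast over the split has not been studied.

We show that this maximum has an elementary null limit. For continuous uncensored data, a search over all splits in one direction adds exactly one degree of freedom to the Mann–Whitney statistic (Theorem 1). The proof identifies the problem, given the Mann–Whitney statistic, with a first-return problem solved by McKean (1963). Theorem 2 bounds the cost of searching in both directions. Theorem 3 determines when censoring makes the supremum of the limiting Kaplan–Meier process infinite. Theorem 4 gives a version with the same null limit as in the uncensored case, even when the two groups are censored differently.

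### Motivating Example

Let $G$ be a continuous treatment distribution, and let the control distribution be $F=H\circ G$, where
$$
H(u)=u-\frac{\sin(4\pi u)}{4\pi}\,\mathbf 1\{u\le 1/2\}.
$$
Survival under treatment is first lower and then higher, by up to eight percentage points each way. The curves cross at the first quartile and merge at the median. The Mann–Whitney effect and the median-split contrast both equal their null value $1/2$. The contrast at the first quartile is $1/2+2/(3\pi^2)\approx0.568$.

An analyst who sees such curves will want to move the split. By Theorem 1, comparing the largest standardized contrast with the one-sided 5% normal quantile has limiting level $0.26$ in uncensored data. The correct threshold is $\sqrt{2\log 20}\approx2.45$.

## 2 Statistical Model

The event times are $T_1,\dots,T_{n_1}\sim F$ and $U_1,\dots,U_{n_2}\sim G$, with censoring times $C_i\sim K$ and $D_j\sim J$. All these variables are independent. We observe $T_i\wedge C_i$ and $U_j\wedge D_j$ together with the event indicators.

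Throughout, $F$ and $G$ are continuous, $N=n_1+n_2$, $n_1/N\to\lambda\in(0,1)$, and $\nu=n_1n_2/N$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put
$$
\rho(r)=2\{1-\Phi(r)\}.
$$

### 2.1 Nonparametric Effects

For a bounded measurable function $x$ on $[0,1]$, let
$$
\mathcal D_px=\frac1{1-p}\int_p^1x(u)\,du-\frac1p\int_0^px(u)\,du,\qquad 0<p<1,
$$
and $\mathcal D_0x=-\mathcal D_1x=\int_0^1x$. Then $|\mathcal D_px|\le2\|x\|_\infty$ and
$$
p(1-p)\,\mathcal D_px=p\int_0^1x-\int_0^px. \tag{1}
$$
If $x$ is continuous and vanishes at both endpoints, $p\mapsto\mathcal D_px$ is continuous on $[0,1]$.

**Definition 1.** Let $H=F\circ G^{-1}$. The Mann–Whitney effect is $\theta=\int_0^1H$. The temporal contrast at $p\in(0,1)$ is
$$
O_p=\mathcal D_pH=\mathbb E\{F(U)\mid U>G^{-1}(p)\}-\mathbb E\{F(U)\mid U\le G^{-1}(p)\},\qquad U\sim G.
$$

These are the effects of Langthaler, Ma and Beck (2026), and $O_{1/2}$ is the overlap index.

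**Remark 1.** We have $O_p=1/2$ for all $p$ if and only if $F=G$. Indeed, $O_p-1/2=\mathcal D_p(H-\mathrm{id})$. By (1), this vanishes for all $p$ exactly when $H-\mathrm{id}$ is constant almost everywhere. The constant must be zero because $0\le H\le1$. Monotonicity then gives $H=\mathrm{id}$ on $(0,1)$, that is, $F=G$.

### 2.2 Estimation

Suppose first that there is no censoring. Let $\widehat H=\widehat F\circ\widehat G^{-1}$ be formed from the empirical distribution functions, and put
$$
\widehat Z_p=\sqrt{12\nu}\;\mathcal D_p(\widehat H-\mathrm{id}),\qquad 0\le p\le1.
$$
In terms of the plug-in estimators, $\widehat Z_p=\sqrt{12\nu}\,(\widehat O_p-1/2)$ for $0<p<1$, and $\widehat Z_0=\sqrt{12\nu}\,(\widehat\theta-1/2)$. Under $F=G$, every $\widehat Z_p$ is asymptotically standard normal.

**Definition 2.** The maximally selected contrasts and their adjusted versions are
$$
\widehat M_\pm=\sup_{0\le p\le1}(\pm\widehat Z_p),\qquad
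\widehat M=\max(\widehat M_+,\widehat M_-),\qquad
\widehat A_\pm=\bigl(\widehat M_\pm^2-\widehat Z_0^2\bigr)^{1/2}.
$$

Including the endpoints ensures $\widehat M_\pm\ge|\widehat Z_0|$ and does not affect the limits below. A large value of $\widehat M_\pm$ can result from a global effect alone. The adjusted statistic $\widehat A_\pm$ measures what the search adds to it.

### 2.3 Asymptotics without Censoring

**Theorem 1 (Chi-square limit).** *Assume that there is no censoring, and let $\xi_1,\xi_2$ be independent standard normal variables.*

*(i) If $F=G$, then for either sign*
$$
(\widehat Z_0,\widehat A_\pm)\xrightarrow{d}(\xi_1,|\xi_2|).
$$
*In particular, $\widehat M_\pm^2\xrightarrow{d}\chi^2_2$, and for $c\ge0$,*
$$
\mathbb P\Bigl\{\sqrt{12\nu}\,\sup_{0<p<1}(\widehat O_p-1/2)>c\Bigr\}\longrightarrow e^{-c^2/2}.
$$

*(ii) Under the local proportional-odds alternatives $F/(1-F)=e^{\beta/\sqrt\nu}\,G/(1-G)$, the limit of $(\widehat Z_0,\widehat A_\pm)$ is $(\xi_1+\beta/\sqrt3,\,|\xi_2|)$.*

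*In both cases, the median-split pair $(\widehat Z_0,|\widehat Z_{1/2}|)$ has the same limit law as $(\widehat Z_0,\widehat A_\pm)$.*

*Proof.* See Section S1.1.

Thus a one-directional search over all splits costs exactly as much as a two-sided look at the median. The agreement is in distribution only: the limiting process of contrasts spans an infinite-dimensional space.

**Theorem 2 (Both directions).** *Assume that there is no censoring. If $F=G$, then $(\widehat Z_0,\widehat A_+,\widehat A_-,\widehat M)$ converges in distribution to a vector $(Z_0,A_+,A_-,M)$ such that, for $r,c>0$,*
$$
2\rho(r)-\rho(r)^2\le\mathbb P\{\max(A_+,A_-)>r\mid Z_0\}\le2\rho(r) \tag{2}
$$
*and*
$$
0\le2e^{-c^2/2}-\rho(c)-\mathbb P(M>c)\le1.1\,\varphi(c)/c. \tag{3}
$$
*For fixed $F\ne G$, we have $\widehat M\to\infty$ in probability.*

*Proof.* See Section S1.2.

### 2.4 Kaplan–Meier Contrasts

Under censoring, the obvious approach is to form $\widehat H$ from Kaplan–Meier estimators and to studentize each contrast. Let $F=G$, define
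$$
w(s)=\frac{1-\lambda}{1-K(G^{-1}(s))}+\frac{\lambda}{1-J(G^{-1}(s))},
$$
and assume
$$
\int_0^1(1-s)^2w(s)\,ds<\infty. \tag{4}
$$
By the Kaplan–Meier central limit theorem and the delta method (Andersen et al. 1993), $\sqrt\nu(\widehat H-\mathrm{id})$ converges on compact subsets of $[0,1)$ to
$$
B^w(u)=(1-u)\int_0^u\frac{\sqrt{w(s)}}{1-s}\,dW(s),
$$
where $W$ is Brownian motion. Condition (4) says that $\int_0^1B^w$ exists as a mean-square limit, so that the limiting Mann–Whitney statistic has finite variance. The limiting studentized contrasts are
$$
Z^w_p=\mathcal D_pB^w\big/\{\operatorname{Var}(\mathcal D_pB^w)\}^{1/2}.
$$

**Theorem 3 (Integral test).** *Assume (4). If*
$$
\int_0^1\exp\Bigl\{-\frac{\delta}{(1-s)w(s)}\Bigr\}\frac{ds}{1-s}<\infty\quad\text{for some }\delta>0, \tag{5}
$$
*then $\sup_{0<p<1}|Z^w_p|<\infty$ almost surely. Otherwise $\sup_pZ^w_p=+\infty$ and $\inf_pZ_p^w=-\infty$ almost surely.*

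*Proof.* See Section S1.3.

Consequently, if (5) fails, any studentized estimators whose finite-dimensional distributions converge to those of $Z^w$ have a supremum that diverges in probability under the null hypothesis.

**Remark 2.** Under proportional censoring, $1-K=1-J=(1-G)^\gamma$, we have $w(s)=(1-s)^{-\gamma}$, and the censored fraction is $\gamma/(1+\gamma)$. Condition (4) holds if and only if this fraction is below $3/4$. Condition (5) holds if and only if it is below $1/2$.

Even below $1/2$, no single critical value works. The covariances of $Z^w$ are continuous in $\gamma$, and the supremum is infinite at $\gamma=1$. Hence $\mathbb P(\sup_pZ_p^w>c)\to1$ as $\gamma\uparrow1$, for every $c$.

### 2.5 Asymptotics under Arbitrary Censoring

The chi-square limit returns if time is measured by accumulated log-rank variance, a device familiar from supremum log-rank tests.

Let $t_1<t_2<\cdots$ be the observed event times at which both groups are at risk. Let $\pi_k$ be the fraction of the risk set at $t_k$ that belongs to the first group, and let $e_k$ indicate that the event occurs in that group. Put
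$$
V=\sum_k\pi_k(1-\pi_k),\qquad s_k=\frac1V\sum_{i\le k}\pi_i(1-\pi_i).
$$

**Definition 3.** The log-rank version of the standardized contrast is
$$
\widetilde Z_p=\sqrt{\frac3V}\sum_k\kappa_p(s_k)(e_k-\pi_k),\qquad
\kappa_p(s)=\begin{cases}\dfrac{1-p-(1-s)^2}{p(1-s)},&s<p,\\[2mm]\dfrac{1-s}{1-p},&s\ge p,\end{cases}
$$
for $0\le p<1$, with $\widetilde Z_1=-\widetilde Z_0$. The statistics $\widetilde M_\pm$, $\widetilde M$ and $\widetilde A_\pm$ are formed as in Definition 2. All are set to zero if $V=0$.

For $0<p<1$, the weight $\kappa_p$ rises from $-1$ to $1$ at the split and then falls to zero. Let $\Lambda_F,\Lambda_G$ be the cumulative hazards, and let
$$
r_1(t)=\lambda\,\mathbb P(T_1\wedge C_1\ge t),\qquad r_2(t)=(1-\lambda)\,\mathbb P(U_1\wedge D_1\ge t).
$$

**Theorem 4 (Censoring-free limit).** *Let $K$ and $J$ be arbitrary, subject to $\int r_1r_2\,d(\Lambda_F+\Lambda_G)>0$.*

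*(i) If $F=G$, then $(\widetilde Z_0,\widetilde A_+,\widetilde A_-,\widetilde M)$ converges in distribution to the vector of Theorem 2. In particular, $(\widetilde Z_0,\widetilde A_\pm)\xrightarrow{d}(\xi_1,|\xi_2|)$ and $\widetilde M_\pm^2\xrightarrow{d}\chi_2^2$.*

*(ii) If $F(t)\ne G(t)$ for some $t$ with $r_1(t)r_2(t)>0$, then $\widetilde M\to\infty$ in probability.*

*(iii) Without censoring, $\sup_p|\widetilde Z_p-\widehat Z_p|\to0$ in probability under $F=G$, and hence under contiguous alternatives.*

*Proof.* See Section S1.4.

### 2.6 Joint Hypothesis Testing

We test $H_0:F=G$ under the assumptions of Theorem 4. For uncensored data, tildes may be replaced by hats. None of the tests needs resampling.

#### 2.6.1 Wald-type Test

For a prespecified direction, say $+$, reject when $\widetilde M_+^2=\widetilde Z_0^2+\widetilde A_+^2$ exceeds the $\chi^2_2$ critical value. The asymptotic $p$-value is $\exp(-\widetilde M_+^2/2)$. For both directions, (3) gives the asymptotically valid $p$-value $2\exp(-\widetilde M^2/2)-\rho(\widetilde M)$.

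#### 2.6.2 Max-t-type Test

Rejecting when $\max(|\widetilde Z_0|,\widetilde A_+)>r$ has limiting level $1-\{1-\rho(r)\}^2$. If $\widetilde A_-$ is included in the maximum, (2) places the limiting level between
$$
1-\{1-\rho(r)\}^3\qquad\text{and}\qquad1-\{1-\rho(r)\}\{1-2\rho(r)\}.
$$
For $r=2.39$, both bounds lie in $[0.0496,\,0.0500]$.

These formulas give the following 5% critical values. The first column refers to uncensored data with the null covariance inserted.

| Test | Median split | All splits, one direction | All splits, both directions |
|---|---|---|---|
| Wald-type (square root) | 2.45 | 2.45 | between 2.62 and 2.67 |
| Max-t-type | 2.24 | 2.24 | 2.39 |

Since $\widetilde M^2=\widetilde Z_0^2+\max(\widetilde A_+,\widetilde A_-)^2$, both tests in the last column are consistent against every alternative in Theorem 4(ii).

## 3 Discussion

For testing equality of two continuous survival distributions, the split need not be fixed in advance. Without censoring, a search in one direction leaves the critical values of the median-split tests unchanged, and also their local power against proportional odds. Raising the max-t threshold from 2.24 to 2.39 permits both directions and yields an omnibus test.

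Under censoring, the choice of time scale matters. The limiting Kaplan–Meier contrasts can each have finite variance while their studentized supremum is infinite. The log-rank version avoids this, but its split is a fraction of the information, and under censoring it no longer estimates $O_p$.

All results are asymptotic, and we have not examined small-sample accuracy. In the bounded case of Theorem 3, we do not claim convergence of the untrimmed sample supremum. Confidence intervals for $O_p$ at the selected split under fixed alternatives remain to be developed.

# Supplementary Material

## S1 Proofs

Weak convergence of processes, written $\rightsquigarrow$, refers to the supremum norm. Let $B$ be a Brownian bridge, and put
$$
\bar B=\int_0^1B,\qquad I(p)=\int_0^p\{B(u)-6u(1-u)\bar B\}\,du.
$$
Since $\operatorname{Var}\bar B=1/12$ and $\operatorname{Cov}\{B(u),\bar B\}=u(1-u)/2$, the process $I$ is independent of $\bar B$. It is the residual of integrated Brownian motion after regression on its position and velocity at time one. Direct integration gives
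$$
\operatorname{Cov}\{I(s),I(t)\}=\tfrac16s^2(1-t)^2(3t-s-2st)\ge0,\qquad s\le t. \tag{S1}
$$

We use the following result of McKean (1963); see also Jacob (2010, equation (4.3)). Let $X_t=at+\int_0^tW$ with $a>0$, and let $\zeta$ be the first positive zero of $X$. Then $(\zeta,-X'_\zeta)$ has density
$$
b\cdot\frac{\sqrt3}{\pi t^2}e^{-2(a^2-ab+b^2)/t}\cdot\Bigl\{1-\rho\bigl(\sqrt{12ab/t}\bigr)\Bigr\},\qquad t,b>0. \tag{S2}
$$
The first lemma is the conditional form of this formula. Reading such probabilities as ratios of densities is standard (see Burkhardt 2016), and we include a justification for completeness.

**Lemma S1.** *For $a,b>0$,*
$$
Q(a,b):=\mathbb P\bigl\{I(p)+ap(1-p)^2+bp^2(1-p)\ge0\text{ for all }p\in[0,1]\bigr\}=1-\rho\bigl(\sqrt{12ab}\bigr).
$$

*Proof.* Let $g_t$ be the Gaussian density of $(X_t,X_t')$. The middle factor in (S2) equals $g_t(0,-b)$. Given $(X_t,X_t')=(x,-b)$, the path $p\mapsto X_{tp}$ is distributed as
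$$
t^{3/2}I(p)+ta\,p(1-p)^2+tb\,p^2(1-p)+x\,p^2(3-2p).
$$
Let $q_t(x,b)$ be the probability that this path is positive on $(0,1]$. The coefficient of $x$ is positive there, so $q_t(x,b)\downarrow Q(a/\sqrt t,b/\sqrt t)$ as $x\downarrow0$.

Let $f$ be continuous with compact support in $(0,\infty)^2$. Bounded convergence gives
$$
\mathbb Ef(\zeta,-X'_\zeta)=\lim_{h\downarrow0}\frac1h\,\mathbb E\int_0^\infty f(t,-X_t')\,\mathbf 1\{t<\zeta\le t+h\}\,dt.
$$
By the Markov property of $(X,X')$ and the substitution $x=hy$, the expression under the limit equals
$$
\iint f(t,b)\int_0^\infty g_t(hy,-b)\,q_t(hy,b)\,
\mathbb P\Bigl\{\min_{0\le s\le1}\Bigl(y-bs+\sqrt h\int_0^sW\Bigr)\le0\Bigr\}\,dy\,db\,dt.
$$
The last probability tends to $\mathbf 1\{y<b\}$ for $y\neq b$. For $h\le1$, it is at most $\mathbb P(\sup_{[0,1]}|W|\ge y-b)$, which is integrable in $y$. Also, $g_t$ is uniformly bounded for $t$ bounded away from zero.

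By dominated convergence, $(\zeta,-X'_\zeta)$ therefore has density $b\,g_t(0,-b)\,Q(a/\sqrt t,b/\sqrt t)$. Comparison with (S2) proves the formula for almost all arguments of $Q$. It holds everywhere because $Q$ is nondecreasing in each argument and the claimed expression is continuous. ∎

Define $Z_p=\sqrt{12}\,\mathcal D_pB$, and form $M_\pm$, $M$ and $A_\pm$ from this process as in Definition 2.

**Lemma S2.** *Each $Z_p$ is standard normal, and $Z_{1/2}$ is independent of $Z_0$. For either sign, every $z\in\mathbb R$ and every $r>0$,*
$$
\mathbb P(A_\pm>r\mid Z_0=z)=\rho(r).
$$

*Proof.* We have $\int_0^pB=I(p)+(3p^2-2p^3)\bar B$ and $Z_0=\sqrt{12}\,\bar B$. Inserting this into (1) gives
$$
Z_p=(1-2p)Z_0-\frac{\sqrt{12}\,I(p)}{p(1-p)},\qquad0<p<1. \tag{S3}
$$
By (S1), $\operatorname{Var}Z_p=(1-2p)^2+4p(1-p)=1$. The variable $Z_{1/2}$ depends only on $I$, so it is independent of $Z_0$.

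Fix $Z_0=z$ and put
$$
c=\sqrt{z^2+r^2},\qquad a=\frac{c-z}{\sqrt{12}},\qquad b=\frac{c+z}{\sqrt{12}}.
$$
Then $a,b>0$ and $c-(1-2p)z=\sqrt{12}\,\{a(1-p)+bp\}$. By (S3), the event $\{A_+\le r\}=\{M_+\le c\}$ is exactly the event in Lemma S1. Since $12ab=c^2-z^2=r^2$, its probability is $1-\rho(r)$, whatever the value of $z$. Replacing $B$ by $-B$ gives the result for $A_-$. ∎

**Lemma S3.** *Assume that there is no censoring. If $H=H_N$ satisfies $\sqrt\nu(H_N-\mathrm{id})\to d$ uniformly for a continuous function $d$, then $\sqrt\nu(\widehat H-\mathrm{id})\rightsquigarrow B+d$. For fixed $F$, $G$ and $p$, we have $\widehat O_p\to O_p$ in probability.*

*Proof.* By the quantile transformation, $\widehat H=E_1\circ H\circ E_2^{-1}$, where $E_1,E_2$ are independent uniform empirical distribution functions. Hence
$$
\widehat H-\mathrm{id}=(E_1-\mathrm{id})\circ H\circ E_2^{-1}+(H-\mathrm{id})\circ E_2^{-1}+(E_2^{-1}-\mathrm{id}). \tag{S4}
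$$
The uniform empirical and quantile processes converge to Brownian bridges (Shorack and Wellner 1986, Chapter 3). After multiplication by $\sqrt\nu$, the three terms thus converge jointly to $\sqrt{1-\lambda}\,B_1$, $d$ and $\sqrt\lambda\,B_2$, with independent bridges $B_1,B_2$. This proves the first claim.

For fixed $H$, the same representation gives $\widehat H(u)\to H(u)$ at every continuity point of $H$. Bounded convergence proves the second claim. ∎

### S1.1 Proof of Theorem 1

Since $|\mathcal D_px|\le2\|x\|_\infty$, all statistics in Definition 2 are continuous functions of $\sqrt\nu(\widehat H-\mathrm{id})$. Part (i) follows from Lemma S3 with $d=0$ and Lemma S2. The endpoints may be omitted from the supremum because $p\mapsto Z_p$ is continuous on $[0,1]$.

In part (ii), $H_N(u)=e^{\beta/\sqrt\nu}u/(1-u+e^{\beta/\sqrt\nu}u)$, so $d(u)=\beta u(1-u)$. Adding $d$ to $B$ leaves $I$ unchanged and adds $\sqrt{12}\,\beta/6=\beta/\sqrt3$ to $Z_0$. By (S3), the conditional law of the process given $Z_0$ is unchanged. Lemma S2 then gives part (ii) and the statement about the median split. ∎

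### S1.2 Proof of Theorem 2

Joint convergence follows as in Section S1.1. Fix $Z_0=z$. The upper bound in (2) is the union bound combined with Lemma S2.

By (S3), the event $\{A_+\le r\}$ is increasing in $I$, whereas $\{A_-\le r\}$ is decreasing in $I$. Pitt (1982) proved that increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. By (S1), this applies to $I$ on any finite grid. Refining the grid gives
$$
\mathbb P(A_+\le r,\,A_-\le r\mid Z_0=z)\le\{1-\rho(r)\}^2,
$$
which is the lower bound in (2).

For $|z|<c$, put $r_z=\sqrt{c^2-z^2}$. Lemma S2 gives
$$
e^{-c^2/2}=\mathbb P(M_+>c)=\rho(c)+\int_{-c}^c\rho(r_z)\varphi(z)\,dz.
$$
Applying (2) with $r=r_z$ and integrating, we obtain
$$
0\le2e^{-c^2/2}-\rho(c)-\mathbb P(M>c)\le\int_{-c}^c\rho(r_z)^2\varphi(z)\,dz=2\varphi(c)\int_0^ck(r_z)\,dz,
$$
where $k(r)=e^{r^2/2}\rho(r)^2$. The function $k$ is decreasing, being a multiple of the product of $\rho$ and Mills' ratio. As $r_z^2\ge c(c-z)$ on $[0,c]$, the last expression is at most $4\varphi(c)c^{-1}\int_0^\infty rk(r)\,dr$. Integration by parts yields
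$$
\int_0^\infty rk(r)\,dr=-1+\frac4{\sqrt{2\pi}}\int_0^\infty\rho(r)\,dr=\frac4\pi-1.
$$
Since $4(4/\pi-1)<1.1$, this proves (3).

If $F\ne G$, Remark 1 provides a split with $O_p\ne1/2$. Lemma S3 then gives $|\widehat Z_p|\to\infty$ in probability. ∎

### S1.3 Proof of Theorem 3

**Reduction.** Put $\omega(y)=w(1-y)$, which is nonincreasing and at least one. Let $m$ be the Gaussian noise $m(dy)=\sqrt{\omega(y)}\,y^{-1}\,dW(y)$ on $(0,1]$. Stochastic Fubini and the substitution $y=1-s$ give, in law as processes,
$$
\mathcal D_pB^w=\frac{\eta(1-p)-\eta(1)}{2p},\qquad
\eta(q)=\int_0^1\frac{\min(y,q)^2}{q}\,m(dy).
$$
These integrals exist by (4). Thus $Z^w_{1-q}=\{\eta(q)-\eta(1)\}/\sigma(q)$, where $\sigma(q)$ is the standard deviation of the numerator. The paths are continuous on $(0,1)$, so suprema may be taken over rational arguments.

Let $\varepsilon_j=2^{-j}\omega(2^{-j})$. For $y\in[2^{-j-1},2^{-j}]$, monotonicity gives $\varepsilon_j/2\le y\omega(y)\le2\varepsilon_{j+1}$. Hence (5) is equivalent to
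$$
\sum_{j\ge1}e^{-\delta/\varepsilon_j}<\infty\quad\text{for some }\delta>0. \tag{S5}
$$

Expand $W$ in independent standard normal coordinates. Each $Z_p^w$ has unit variance, so changing finitely many coordinates changes $Z^w$ by a bounded function. By Kolmogorov's zero–one law, $\mathbb P(\sup_pZ^w_p<\infty)$ is zero or one. By symmetry, it equals $\mathbb P(\inf_pZ^w_p>-\infty)$. It therefore suffices to show that $Z^w$ is almost surely bounded if and only if (S5) holds.

**Sufficiency.** For $j\ge0$, let
$$
\Xi_j=2^{-j}\sup_{2^{-j-1}\le y\le2^{-j}}\bigl|m\bigl((y,2^{-j}]\bigr)\bigr|.
$$
This is the maximal modulus of a continuous Gaussian martingale with terminal variance at most $2\varepsilon_{j+1}$. Hence $\mathbb P(\Xi_j>x)\le2\exp\{-x^2/(4\varepsilon_{j+1})\}$. Under (S5), the Borel–Cantelli lemma gives $\sup_j\Xi_j<\infty$ almost surely.

The integrand defining $\eta(q)$ is nonnegative and nondecreasing in $y$. Integration by parts on each dyadic interval therefore gives
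$$
|\eta(q)|\le\sum_{j\ge0}\min(2^{-j}/q,\,2^jq)\,\Xi_j\le4\sup_j\Xi_j.
$$
For $q\le1/2$, the integrand of $\eta(q)-\eta(1)$ on $[3/4,1]$ is $q-y^2\le-1/16$. So $\sigma(q)$ is bounded away from zero, and $Z_p^w$ is bounded for $p\ge1/2$.

For $p\le1/2$, the process $\mathcal D_pB^w$ extends continuously to $p=0$. Its integrand with respect to $m$ is at least $y^2/2$ on $(0,1/2)$, so its variance is bounded away from zero. Thus $Z_p^w$ is bounded there as well.

**Necessity.** Suppose that (S5) fails. We distinguish two cases.

*Case 1: $\sigma$ is unbounded.* Choose $q_i$ with $\sigma(q_i)\to\infty$. The integrands of $Z^w_{1-q_i}$ with respect to $dW$ are unit vectors in $L^2(0,1)$. On each interval $[y_0,1]$, they are bounded by $\sqrt{\omega(y_0)}/\{y_0\sigma(q_i)\}\to0$. They therefore have no norm-convergent subsequence. By Sudakov's minoration, an almost surely bounded Gaussian family is totally bounded in $L^2$ (Ledoux and Talagrand 1991, Section 3.3). Hence $Z^w$ is not almost surely bounded.

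*Case 2: $\sigma$ is bounded.* It suffices to show that $\eta$ is unbounded. For $j\ge1$ and $q=2^{-j-1}$, put
$$
\Delta_j=10\eta(2q)-4\eta(q)-4\eta(4q).
$$
Its integrand with respect to $m$ vanishes outside $[q,4q]$ and equals $4(y^2-q^2)/q$ on $[q,2q]$. So the $\Delta_j$ with even indices are independent, as are those with odd indices, and
$$
\operatorname{Var}\Delta_j\ge16\,q\,\omega(2q)\int_1^2(x-1/x)^2\,dx\ge\varepsilon_j.
$$
Since $\rho(r)\ge c_0e^{-r^2}$ for some $c_0>0$, failure of (S5) gives $\sum_j\mathbb P(|\Delta_j|>x)=\infty$ for every $x$. The second Borel–Cantelli lemma, applied to the even or the odd indices, yields $\sup_j|\Delta_j|=\infty$ almost surely. Hence $\eta$ is unbounded. ∎

### S1.4 Proof of Theorem 4

**Preliminaries.** Define
$$
L(t)=\sum_{t_k\le t}(e_k-\pi_k),\qquad V(t)=\sum_{t_k\le t}\pi_k(1-\pi_k).
$$
Let $R_1(t),R_2(t)$ be the numbers at risk, and put $R=R_1+R_2$ and $r=r_1+r_2$, with the convention $0/0=0$. Uniformly on $[0,\infty]$, in probability,
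$$
\begin{aligned}
L(t)/N&\to\ell(t)=\int_0^t\frac{r_1r_2}{r}\,d(\Lambda_F-\Lambda_G),\\
V(t)/N&\to v(t)=\int_0^t\frac{r_1r_2}{r^2}\,(r_1\,d\Lambda_F+r_2\,d\Lambda_G).
\end{aligned} \tag{S6}
$$
Indeed, by the Glivenko–Cantelli theorem, $R_1/R\to r_1/r$ uniformly on $\{r\ge\epsilon\}$. At most a fraction $\epsilon+o_P(1)$ of the observations falls outside this set, and all summands are bounded by one. Events at which only one group is at risk contribute zero and may be included. We may thus replace $R_1/R$ by $r_1/r$ at a cost of $o_P(N)$. The uniform law of large numbers for monotone functions then gives (S6).

The limits $\ell$ and $v$ are continuous, and $v(\infty)>0$ by assumption. Let $\tau_N(u)$ be the last $t_k$ with $s_k\le u$, or zero if there is none. The jumps of $V(\cdot)$ are at most $1/4$, so (S6) implies
$$
\sup_{0\le u\le1}\bigl|v(\tau_N(u))-u\,v(\infty)\bigr|\to0\quad\text{in probability}. \tag{S7}
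$$

Set $\widehat W(u)=L(\tau_N(u))/\sqrt V$, and define
$$
(\mathcal Bx)(u)=x(u)-(1-u)\int_0^u\frac{x(s)}{(1-s)^2}\,ds,\quad u<1,\qquad(\mathcal Bx)(1)=0.
$$
Then $\|\mathcal Bx\|_\infty\le2\|x\|_\infty$. For step functions starting at zero and for Brownian motion, integration by parts gives $(\mathcal Bx)(u)=(1-u)\int_0^u(1-s)^{-1}dx(s)$. In particular, $\mathcal BW$ is the classical representation of a Brownian bridge. Applying $\mathcal D_p$ to the function $u\mapsto(1-u)(1-s)^{-1}\mathbf 1\{u\ge s\}$ gives $\kappa_p(s)/2$. Therefore
$$
\widetilde Z_p=\sqrt{12}\;\mathcal D_p\mathcal B\widehat W. \tag{S8}
$$

**Part (i).** Under $F=G$, the process $L$ is a square-integrable martingale on $[0,\infty]$ with jumps bounded by one. Its predictable variation $\langle L\rangle=\int(R_1R_2/R)\,d\Lambda_F$ is also the compensator of $V(\cdot)$. There are at most $N$ events, so Doob's inequality gives $\|V(\cdot)-\langle L\rangle\|_\infty=O_P(\sqrt N)$. Hence $\langle L\rangle/N\to v$.

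By Rebolledo's theorem (Andersen et al. 1993, Theorem II.5.1), martingales with uniformly vanishing jumps, whose predictable variations converge to a continuous deterministic function $v$, converge weakly to $W\circ v$. Applying it on the compactified time axis gives $L/\sqrt N\rightsquigarrow W\circ v$.

By (S7) and the uniform continuity of $W$ on $[0,v(\infty)]$, the process $\widehat W$ converges to a standard Brownian motion. Now (S8) gives $\widetilde Z\rightsquigarrow Z$, and Lemma S2 applies.

**Part (ii).** The function $\ell$ is constant on every interval on which $v$ is constant. Hence $\ell=x\circ\{v/v(\infty)\}$ for a continuous $x$ with $x(0)=0$. The hypothesis implies $x\not\equiv0$, because $r_1r_2/r$ is bounded away from zero up to a time at which $\Lambda_F\ne\Lambda_G$. By (S6)–(S8),
$$
\sqrt V\,\widetilde Z_p/N\to\sqrt{12}\,\mathcal D_p\mathcal Bx\quad\text{in probability}.
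$$
If this limit vanished for all $p$, then $\mathcal Bx$ would be constant by (1), and hence zero. Gronwall's inequality on each $[0,u]$, $u<1$, would give $x=0$, a contradiction. Since $V\le N$, it follows that $|\widetilde Z_p|\to\infty$ for some $p$.

**Part (iii).** The statistics depend only on ranks, so we may take $F=G$ uniform on $[0,1]$. Then $v(t)=\lambda(1-\lambda)t$ and $V/\nu\to1$. By (S7) and the asymptotic equicontinuity of $L/\sqrt N$, we have $\|\widehat W-L/\sqrt\nu\|_\infty\to0$ in probability.

Fix $u<1$, and let $\widehat\Lambda_F,\widehat\Lambda_G$ be the Nelson–Aalen estimators. Up to $o_P(1)$ terms,
$$
\begin{aligned}
\sqrt\nu\{\widehat H(u)-u\}
&=\sqrt\nu\{\widehat F(u)-\widehat G(u)\}
=(1-u)\sqrt\nu\{\widehat\Lambda_F(u)-\widehat\Lambda_G(u)\}\\
&=\frac{1-u}{\sqrt\nu}\int_0^u\frac{\nu R}{R_1R_2}\,dL
=\frac{1-u}{\sqrt\nu}\int_0^u\frac{dL(s)}{1-s}
=(\mathcal B\widehat W)(u).
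\end{aligned}
$$
The first step uses (S4) and the Bahadur representation. The second uses $1-\widehat F(u)=e^{-\widehat\Lambda_F(u)}+O_P(1/N)$ and its analogue for $G$. The fourth follows from Lenglart's inequality, because the predictable integrand $\nu R/(R_1R_2)$ converges to $1/(1-s)$ uniformly on $[0,u]$.

Both $\sqrt\nu(\widehat H-\mathrm{id})$ and $\mathcal B\widehat W$ converge weakly to continuous processes. Their difference is therefore asymptotically equicontinuous and tends to zero uniformly. Together with (S8), this proves (iii). ∎
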